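\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Md}{\mathbb M_d}
\newcommand{\GL}{\mathrm{GL}_d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Sn}{\mathcal S_N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Entropic selection for underdetermined matrix sensing in deep linear
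networks: the Radon--Hurwitz threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the free-energy flow of a real $d\times d$ deep linear network of
depth $N>2$, with a squared linear sensing loss and the Menon--Yu entropy.
Trevi\~no proved that the free energy is unbounded below whenever the sensing
operator has a kernel, and that almost every orbit is unbounded for diagonal
completion. We determine when underdetermination forces orbits to escape.

The flow preserves the sign of the determinant. If every nonzero matrix in the
kernel has negative determinant, then the free energy attains its minimum over
matrices of positive determinant, and every orbit of positive determinant
converges. Otherwise, an open set of such orbits tends to infinity at least
polynomially fast. Consequently, a kernel of dimension $k\geq1$ is compatible
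with convergence of almost all these orbits exactly when $d$ is even and $k$ is
at most the Radon--Hurwitz number $\rho(d)$.

For every even $d$ and $2\leq k\leq\rho(d)$ we construct a problem with
$d^2-k$ measurements in which, at every positive temperature, almost every
orbit of positive determinant converges to one and the same matrix. This matrix
is the unique minimizer of the free energy on that component. As the
temperature tends to zero, it tends to an interpolant of maximal entropy in the
component. Thus entropy can select among infinitely many interpolants, and the
largest kernel for which it can do so on a whole component is known exactly.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When a deep linear network is trained from balanced factors, the product $W$ of
the factors follows a Riemannian gradient flow on the group $\GL$ of invertible
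real matrices \cite{ACH,BRTW}. Menon and Yu attached to $W$ an entropy
$S_N(W)$, the logarithmic volume of its set of balanced factorizations
\cite{MY}. For a linear map $\cL$ from the space $\Md$ of real $d\times d$
matrices to $\R^m$, data $y\in\R^m$, and inverse temperature $\beta>0$, put
\[
E(W)=\frac12|\cL W-y|^2,\qquad F_\beta(W)=E(W)-\frac1\beta S_N(W).
\]
The free-energy flow is
\begin{equation}\label{eq:flow}
\dot W=-\grad_{g^N}F_\beta(W).
\end{equation}
Menon and Yu conjectured that the entropy selects among the minimizers of a
degenerate loss, with matrix sensing as a motivating case. Menon expected a
typical solution of \eqref{eq:flow} to approach the minimizing set of $F_\beta$
\cite[Section 6.3]{Menon}.

Trevi\~no found a general obstruction \cite{T}. If $\cL$ is not injective, then
$\inf_{\GL}F_\beta=-\infty$. For diagonal completion he also proved that all
equilibria are saddles and that almost every orbit is unbounded. He concluded
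that the entropy gives no equilibrium selection for any underdetermined sensing
problem on the full matrix space.

As a statement about the flow, this conclusion has exceptions, and we classify
them. An orbit stays in one of the two components $\GL^\pm=\{\pm\det W>0\}$,
and the free energy may be unbounded below on only one of them. The smallest
example has width two and, like diagonal completion, two measurements:
\begin{equation}\label{eq:two}
E(W)=\frac14(W_{11}+W_{22}-4)^2+\frac14(W_{12}-W_{21})^2.
\end{equation}
Here almost every orbit in $\mathrm{GL}_2^+$ converges to a single multiple of
the identity, although the matrices of zero loss form a plane.

\subsection{Main results}

Throughout, the width $d\geq2$ and the depth $N>2$ are integers. An
\emph{interpolant} is a solution of $\cL W=y$. We call a subspace
$K\subset\Md$ \emph{negative} if
\[
\det H<0\qquad\text{for every }H\in K\setminus\{0\}.
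\]
We state the results on $\GL^+$. Left multiplication by a reflection transfers
them to $\GL^-$, with the sign in this definition reversed.

\begin{theorem}[Dichotomy on a component]\label{thm:dichotomy}
Fix $\cL$, $y$, and $\beta>0$. Every solution of \eqref{eq:flow} starting in
$\GL^+$ exists and stays in $\GL^+$ for all $t\geq0$.
\begin{enumerate}
\item If $\ker\cL$ is negative, then $F_\beta$ attains a minimum on $\GL^+$,
and every orbit in $\GL^+$ converges to a critical point in $\GL^+$.

Moreover, for almost every $y\in\cL(\GL^+)$, with respect to Lebesgue measure
on the range of $\cL$, there is a unique interpolant of maximal entropy in
$\GL^+$. The minimizers of $F_\beta$ on $\GL^+$ converge to it as
$\beta\to\infty$.
\item If $\ker\cL$ is not negative, then $\inf_{\GL^+}F_\beta=-\infty$. There
are $\kappa>0$ and a nonempty open set of initial conditions $W_0\in\GL^+$ for
which
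\[
\|W(t)\|\geq c(W_0)(1+t)^\kappa\qquad(t\geq0),\qquad c(W_0)>0.
\]
\end{enumerate}
\end{theorem}

Write $d=2^{4a+b}d'$ with $d'$ odd and $0\leq b\leq3$. The Radon--Hurwitz
number is $\rho(d)=8a+2^b$. It is at most $2\log_2d+2$, and it equals $d$ for
$d=2,4,8$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Fix $\beta>0$ and $k\geq1$. There is a problem $(\cL,y)$ with $\dim\ker\cL=k$
in which almost every orbit in $\GL^+$ is bounded if and only if $d$ is even and
$k\leq\rho(d)$. There is no problem with a nonzero kernel in which almost every
orbit in both components is bounded.
\end{theorem}

Convergence of all orbits is weaker than selection, since there may be several
attractors. The next theorem gives selection in the full sense, up to and
including the threshold.

Let $d$ be even and $2\leq k\leq\rho(d)$. Choose pairwise anticommuting,
skew-symmetric, orthogonal matrices $J_1,\dots,J_{k-1}$, in a basis in which
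$J_1e_1=e_2$. Put $\Theta=\diag(1,-1,1,\dots,1)$. Let
$\cL_0:\Md\to\R^{d^2-k}$ consist of orthonormal measurements with
\begin{equation}\label{eq:example}
\ker\cL_0=\Theta\,\spn\{I,J_1,\dots,J_{k-1}\},
\qquad y_0=\cL_0\diag(1,3,0,\dots,0).
\end{equation}
For $d=2$ this is \eqref{eq:two}.

\begin{theorem}[Selection of a single matrix]\label{thm:example}
For the problem \eqref{eq:example}, the following hold.
\begin{enumerate}
\item For every $\beta>0$, the free energy has a unique minimizer $W_\beta$ on
$\GL^+$, and its Hessian there is positive definite. Every orbit in $\GL^+$
converges, and Lebesgue-almost every orbit in $\GL^+$ converges to $W_\beta$.
\item There is $z_*\in[1,3)$ such that
\[
W_\beta\longrightarrow\diag(z_*+1,\,3-z_*,\,z_*,\dots,z_*)
\qquad\text{as }\beta\to\infty.
\]
The limit is an interpolant of maximal entropy in $\GL^+$.
\item For fixed $N$ and $\beta$, statement \textup{(i)} remains true for all
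$(\cL,y)$ in a neighborhood of $(\cL_0,y_0)$.
\end{enumerate}
\end{theorem}

\subsection{Mechanism and proof strategy}

The entropy can push an orbit to infinity at no cost in energy only along the
kernel. If the kernel is negative, all such routes lead into $\GL^-$. An orbit
in $\GL^+$ would have to cross the singular matrices to take them, and the
entropy repels it from these. If the kernel is not negative, the free energy
takes arbitrarily low values in $\GL^+$. A gradient inequality then shows that
an orbit starting low enough descends without bound. The threshold follows from
Adams's theorem on vector fields on spheres.

Most of the work concerns Theorem \ref{thm:example}. At a critical point, $W$
shares its singular frames with the nearest interpolant. That interpolant is a
rank-two perturbation of a multiple of an orthogonal matrix, so its nontrivial
singular values come from a symmetric $4\times4$ matrix. An identity for the
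eigenvectors of this matrix, followed by a planar computation, forces every
critical point with nonnegative Hessian to be diagonal. Convexity then leaves
only one.

\subsection{Relation to prior work and scope}

The closest work is \cite{T}. None of its theorems is contradicted: the infimum
of $F_\beta$ over all of $\GL$ is $-\infty$ in our underdetermined examples
too. We use its formulas for the derivatives of the entropy. Its arguments for
repulsion from the rank boundary, for divergence along affine rays, and for
low-temperature limits are adapted below. Chen, Kotwal, and Menon proved the
concavity theorem that we need, and established selection for a class of losses
depending only on singular values \cite{CKM}.

Razin and Cohen used conservation of the sign of the determinant to make norms
diverge under the unregularized flow \cite{RC}. Here the same conservation law
prevents divergence. The dimension bound for spaces of nonsingular matrices is
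classical \cite{Hurwitz,Radon,Adams,ALP}. Related nonsingular bilinear maps
enter measurement counts for phase retrieval in \cite{WX}.

All our results concern square real matrices, balanced dynamics, and $N>2$.

\section{The metric and the entropy}

We use the Frobenius inner product and norm, and a prime denotes the Euclidean
gradient. Let $W=U\Sigma V^T$ have singular values
$\sigma_1\geq\dots\geq\sigma_d>0$ and singular vectors $u_i,v_i$. Put
\[
\lambda_i=\sigma_i^{2/N},\qquad
a_{ij}=\sum_{l=0}^{N-1}\lambda_i^{N-1-l}\lambda_j^{\,l}
\ \geq\ \max(\sigma_i,\sigma_j)^{2-2/N}.
\]
Define the operator $\mathcal A_W$ by $\mathcal A_W(u_iv_j^T)=a_{ij}u_iv_j^T$.
The metric and the gradient are
\[
\|Z\|_g^2=\ip{Z}{\mathcal A_W^{-1}Z},\qquad \grad f=\mathcal A_Wf'.
\]
Up to an additive constant, the entropy is
\[
S_N(W)=\Sn(\sigma)=\frac12\sum_{i<j}\log a_{ij}.
\]
The function $e^{2S_N}$ is a symmetric polynomial in the eigenvalues of
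$(W^TW)^{1/N}$. Hence $S_N$ is real analytic on $\GL$, and $e^{2S_N}$ is
continuous and semialgebraic on $\Md$. We extend $S_N$ to $\Md$ accordingly. It
equals $-\infty$ exactly at the matrices of rank at most $d-2$. Write
\[
g_i=\partial_i\Sn(\sigma),\qquad c_N=1-\frac1N,\qquad\alpha=c_N\binom d2 .
\]

\begin{proposition}[Known properties]\label{prop:known}
On $\GL$ the following hold.
\begin{enumerate}
\item The Hessian $\nabla^2\Sn$ is negative definite on $(0,\infty)^d$
\cite[Theorem 1.9]{CKM}.
\item $S_N'(W)=U\diag(g_1,\dots,g_d)V^T$, where $0<g_1\leq\dots\leq g_d$, and
$g_i=g_j$ if and only if $\sigma_i=\sigma_j$ \cite[Sections 2--3]{T}.
\item $S_N-c_N\sum_i(d-i)\log\sigma_i$ is bounded \cite[Proposition 3.6]{T}. In
particular, $S_N\leq\alpha\log\sigma_1+C$.
\item For $Z=\sum Z_{ij}u_iv_j^T$,
\[
D^2S_N[Z,Z]=\sum_{i,j}\partial_i\partial_j\Sn\,Z_{ii}Z_{jj}
+\sum_{i<j}\Bigl(\frac{A_{ij}}2(Z_{ij}+Z_{ji})^2
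+\frac{B_{ij}}2(Z_{ij}-Z_{ji})^2\Bigr),
\]
where $A_{ij}=(g_i-g_j)/(\sigma_i-\sigma_j)$, extended by continuity, is
negative, and $B_{ij}=(g_i+g_j)/(\sigma_i+\sigma_j)$
\cite[Lemmas 7.1--7.2]{T}.
\end{enumerate}
\end{proposition}

\begin{lemma}[Further identities and estimates]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item On $\GL$,
\begin{equation}\label{eq:euler}
\ip{W}{F_\beta'(W)}=\ip{\cL W}{\cL W-y}-\frac\alpha\beta .
\end{equation}
\item On $\GL$, $g_d\geq N^{-2}\sigma_1^{-2/N}\sigma_d^{2/N-1}$.
\item If $W$ has rank $d-1$, there are $Z\in\Md$ and $c>0$ such that
$\det(W+tZ)>0$ and $S_N(W+tZ)\geq S_N(W)+ct^{2/N}$ for all small $t>0$.
\item The map $W\mapsto S_N'(W)$ is injective on $\GL$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), differentiate $S_N(tW)=S_N(W)+\alpha\log t$ at $t=1$.

For (ii), every pair term is increasing in $\sigma_d$, and
\[
\partial_{\sigma_d}\frac12\log a_{1d}
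=\frac{\sum_l l\,\lambda_1^{N-1-l}\lambda_d^{\,l}}{N\sigma_d\,a_{1d}}
\geq\frac{\lambda_1^{N-2}\lambda_d}{N^2\sigma_d\lambda_1^{N-1}} .
\]

For (iii), take $Z=\pm u_dv_d^T$, with the sign that makes the determinant
positive. Passing from $W$ to $W+tZ$ raises $\sigma_d$ from $0$ to $t$. This
decreases no $a_{ij}$, and multiplies $a_{1d}$ by at least
$1+(t/\sigma_1)^{2/N}$.

For (iv), the singular values of $S_N'(W)$ in increasing order are the
components of $\nabla\Sn(\sigma)$. They determine $\sigma$ by strict concavity.
The matrix $S_N'(W)$ also determines $\sum_{g_i=g}u_iv_i^T$ for each value $g$,
and $\sigma_i$ is constant in each such sum. Hence it determines $W$.
\end{proof}

\section{The flow for a general sensing loss}

No assumption on the kernel is made in this section. Let
\[
R(W)=\sum_i\sigma_i^{2/N}=\Tr(W^TW)^{1/N}.
\]
Since $a_{ii}=N\sigma_i^{2-2/N}$, we have $\grad R=2W$ and $\|W\|_g^2=R/N$.

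\begin{proposition}[Completeness and convergence]\label{prop:flow}
Every solution of \eqref{eq:flow} exists in $\GL$ for all $t\geq0$, and
\begin{equation}\label{eq:Rgrowth}
R(W(t))\leq R(W_0)+C_1t,\qquad C_1=\frac{2\alpha}\beta+\frac{|y|^2}2 .
\end{equation}
Every bounded orbit converges to a critical point in its own component.
\end{proposition}

\begin{proof}
We have $\dot R=-2\ip W{F_\beta'}$. By \eqref{eq:euler} and the inequality
$\ip v{v-y}\geq-|y|^2/4$, this is at most $C_1$. So \eqref{eq:Rgrowth} holds as
long as the solution exists.

Suppose that $\sigma_1\leq M$ on $[0,t_*)$, where $t_*\leq\infty$. Then
$\|E'(W)\|\leq C$ on this interval. Since $N>2$, we can choose
$0<\delta<\sigma_d(W_0)$ with $N^{-2}M^{-2/N}\delta^{2/N-1}>\beta C$. Suppose
there is a first time $t_1<t_*$ at which $\sigma_d=\delta$, and let $u_d,v_d$ be
singular vectors of $W(t_1)$. Lemma \ref{lem:basic}(ii) gives
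\[
\frac d{dt}\Big|_{t_1}|W(t)v_d|^2
=2\delta\,a_{dd}\Bigl(\frac{g_d}\beta-u_d^TE'v_d\Bigr)>0 .
\]
Then $\sigma_d(W(t))\leq|W(t)v_d|<\delta$ just before $t_1$, a contradiction.
Thus a bounded piece of orbit lies in a compact subset of $\GL$. Together with
\eqref{eq:Rgrowth}, this proves completeness.

By \L ojasiewicz's theorem, a gradient trajectory of a real-analytic function
that stays in a compact set converges to a critical point. The theorem applies
to a smooth Riemannian metric, because the angle condition of
\cite[Section 2]{AMA} holds on compact sets.
\end{proof}

Call a critical point \emph{second-order} if $D^2F_\beta$ is positive
semidefinite there, and a \emph{strict saddle} otherwise. The following
argument is standard; see \cite{Lee}.

\begin{lemma}[Strict saddles are avoided]\label{lem:avoid}
The initial conditions whose orbits converge to a strict saddle form a Lebesgue
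null set.
\end{lemma}

\begin{proof}
The time-one map $\phi$ is a local diffeomorphism of $\GL$, so preimages of null
sets under $\phi$ are null. At a strict saddle,
$D\phi=\exp(-\mathcal A_WD^2F_\beta)$ has an eigenvalue greater than $1$. The
center-stable manifold theorem \cite[Theorem III.7]{Shub} gives an open
neighborhood and an embedded disc of positive codimension that contains every
point whose forward iterates all stay in the neighborhood. Countably many such
neighborhoods cover the strict saddles. The set in question therefore lies in
countably many iterated preimages of null discs.
\end{proof}

\section{A negative kernel confines the flow}\label{sec:confine}

Let $\cC=\{W\in\Md:\det W\geq0\}$. If $\ker\cL$ is negative, then $\cL$ has no
zero on the compact set $\{W\in\cC:\|W\|=1\}$. Hence there is $c>0$ with
\begin{equation}\label{eq:cone}
|\cL W|\geq c\|W\|\qquad(W\in\cC).
\end{equation}
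Conversely, \eqref{eq:cone} implies that the kernel is negative. In particular,
negativity of the kernel is an open condition on $\cL$.

\begin{proposition}[Attainment and convergence]\label{prop:confine}
If $\ker\cL$ is negative, then $F_\beta$ attains its minimum over $\cC$, and all
minimizers lie in $\GL^+$. Every orbit in $\GL^+$ converges to a critical point
in $\GL^+$.
\end{proposition}

\begin{proof}
By \eqref{eq:cone}, the energy grows quadratically on $\cC$, while the entropy
grows at most logarithmically. So the sublevel sets of the continuous function
$F_\beta:\cC\to(-\infty,\infty]$ are compact, and a minimizer exists. Its rank
is at least $d-1$, since $F_\beta$ is finite there. At a matrix of rank $d-1$,
the perturbation in Lemma \ref{lem:basic}(iii) changes $E$ by $O(t)$ and raises
$S_N$ by at least $ct^{2/N}$. Such a matrix is not a minimizer.

An orbit in $\GL^+$ stays in a sublevel set of $F_\beta$ on $\cC$. It is
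therefore bounded, and Proposition \ref{prop:flow} applies.
\end{proof}

\begin{proposition}[The low-temperature limit]\label{prop:cold}
Let $\ker\cL$ be negative, let $y\in\cL(\GL^+)$, and let $W_\beta$ minimize
$F_\beta$ on $\GL^+$. The family $(W_\beta)_{\beta\geq1}$ is bounded. Each of
its limit points as $\beta\to\infty$ maximizes $S_N$ on
\[
\cC_y=\{W\in\cC:\cL W=y\}.
\]
For almost every $y\in\cL(\GL^+)$, this maximizer is unique and invertible.
\end{proposition}

\begin{proof}
The set $\cC_y$ is compact by \eqref{eq:cone}. Let $W_*$ maximize $S_N$ on it.
The maximum is finite, because $\cC_y$ meets $\GL^+$. From
$F_\beta(W_\beta)\leq F_\beta(W_*)$ we obtain
\[
0\leq\beta E(W_\beta)\leq S_N(W_\beta)-S_N(W_*).
\]
For $\beta\geq1$ this places $W_\beta$ in a fixed sublevel set of $F_1$ on
$\cC$. Thus $W_\beta$ is bounded, $E(W_\beta)\to0$, and
$S_N(W_\beta)\geq S_N(W_*)$. This proves the statement about limit points.

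The function $\Phi(y)=\max_{\cC_y}e^{2S_N}$ is positive and semialgebraic on
$\cL(\GL^+)$, which is open in the range of $\cL$. It is therefore
differentiable outside a set of lower dimension \cite{BCR}. Take a point $y$ of
differentiability and any maximizer $W\in\cC_y$. For small $Z$ with $W+Z\in\cC$,
\[
S_N(W+Z)\leq\tfrac12\log\Phi(y+\cL Z),
\]
with equality at $Z=0$. The right side increases by at most $O(\|Z\|)$, so
Lemma \ref{lem:basic}(iii) rules out rank $d-1$. Hence $W$ is invertible, $Z$
may point in any direction, and
\[
S_N'(W)=\tfrac12\cL^*\nabla\log\Phi(y).
\]
By Lemma \ref{lem:basic}(iv), only one matrix satisfies this equation.
\end{proof}

\section{Every other kernel produces escape}

Unboundedness of $F_\beta$ does not by itself produce an escaping orbit. We
first show that the gradient cannot be too small at low levels. The curve
argument is in the spirit of the treatment of asymptotic critical values by
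Kurdyka, Orro, and Simon \cite{KOS}.

\begin{lemma}[Gradient inequality at low levels]\label{lem:gradient}
For every $\cL$, $y$, and $\beta>0$, there are $F_0\in\R$ and $c_0>0$ such that
\[
R(W)\,\|\grad F_\beta(W)\|_g^2\geq c_0
\qquad\text{whenever }W\in\GL\text{ and }F_\beta(W)<F_0 .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence along which $F_\beta\to-\infty$ and
$R\|\grad F_\beta\|_g^2\to0$. Since $E\geq0$, we have $S_N\to\infty$. Also,
\[
|\ip W{F_\beta'}|\leq\|W\|_g\,\|\grad F_\beta\|_g\longrightarrow0,
\]
so \eqref{eq:euler} bounds $E$ along the sequence by some constant $C$. For
every $\eps>0$ there is therefore a matrix $W=U\Sigma V^T\in\GL$ with
\[
E\leq C,\qquad e^{2S_N}>1/\eps,\qquad R\,\|\grad F_\beta\|_g^2<\eps .
\]
These conditions are semialgebraic in $(\eps,U,\Sigma,V)$, because $a_{ij}$ and
$g_i$ are rational functions of the numbers $\sigma_l^{1/N}$.

We use two standard facts \cite{BCR}. First, a semialgebraic family of nonempty
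sets has a semialgebraic section. So $U,\Sigma,V$ may be chosen as semialgebraic
functions of $\eps$. Second, a semialgebraic function $f(\eps)$ has a convergent
Puiseux expansion for small $\eps>0$. Unless it vanishes identically there,
\[
f\sim c\eps^r,\qquad\frac{\eps}{f}\frac{df}{d\eps}\longrightarrow r
\]
for some rational $r$ and $c\neq0$. In particular, $\eps\,df/d\eps\to0$ when $f$
is bounded.

Apply this to $E$ and to $e^{2S_N}$, whose exponent satisfies $r\leq-1$. We get
\begin{equation}\label{eq:slope}
\eps\,\frac{dF_\beta}{d\eps}\longrightarrow-\frac r{2\beta}>0 .
\end{equation}
On the other hand, the entries of $U$ and $V$ have derivatives $O(1/\eps)$, and
$d\sigma_i/d\eps=O(\sigma_i/\eps)$. The $(i,j)$ entry of
\[
U^T\frac{dW}{d\eps}V
=\frac{d\Sigma}{d\eps}+U^T\frac{dU}{d\eps}\Sigma+\Sigma\frac{dV^T}{d\eps}V
\]
is thus $O(\max(\sigma_i,\sigma_j)/\eps)$. The lower bound for $a_{ij}$ gives
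$\eps\|dW/d\eps\|_g=O(\sqrt R)$. Consequently,
\[
\Bigl|\eps\,\frac{dF_\beta}{d\eps}\Bigr|
=O\bigl(\sqrt R\,\|\grad F_\beta\|_g\bigr)=O(\sqrt\eps),
\]
which contradicts \eqref{eq:slope}.
\end{proof}

\begin{proposition}[Polynomial escape]\label{prop:escape}
If $\ker\cL$ is not negative, then $\inf_{\GL^+}F_\beta=-\infty$. Every orbit
starting in the nonempty open set $\{W\in\GL^+:F_\beta(W)<F_0\}$ satisfies
\[
\|W(t)\|\geq c(W_0)(1+t)^\kappa,\qquad \kappa=\frac{\beta c_0}{\alpha C_1}.
\]
\end{proposition}

\begin{proof}
Choose $0\neq H\in\ker\cL$ with $\det H\geq0$. It has a singular value
decomposition $H=U\Sigma V^T$ with $\det UV^T=1$. This is automatic if $H$ is
invertible, and otherwise we may change the sign of a null singular vector. For
$s\geq0$, the matrix $UV^T+sH$ lies in $\GL^+$ and has singular values
$1+s\sigma_i(H)$. Its energy is independent of $s$, and its entropy tends to
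infinity by Proposition \ref{prop:known}(iii). This proves the first claim.

If $F_\beta(W_0)<F_0$, then Lemma \ref{lem:gradient} and \eqref{eq:Rgrowth} give
\[
\frac d{dt}F_\beta(W(t))=-\|\grad F_\beta\|_g^2
\leq-\frac{c_0}{R(W_0)+C_1t}.
\]
Integrate, and use $-\beta F_\beta\leq S_N\leq\alpha\log\sigma_1+C$.
\end{proof}

\section{The largest negative kernels}

\begin{theorem}[\cite{Hurwitz,Radon,Adams,ALP}]\label{thm:adams}
A subspace of $\Md$ whose nonzero elements are all invertible has dimension at
most $\rho(d)$. There exist $\rho(d)-1$ pairwise anticommuting, skew-symmetric,
orthogonal $d\times d$ matrices.
\end{theorem}

Given such matrices, write $H(h)=h_0I+\sum_{i=1}^{k-1}h_iJ_i$ for $h\in\R^k$.
Anticommutation gives
\begin{equation}\label{eq:clifford}
H(h)^TH(\tilde h)+H(\tilde h)^TH(h)=2\ip h{\tilde h}I .
\end{equation}

\begin{proposition}\label{prop:dimension}
For $k\geq1$, a negative subspace of dimension $k$ exists if and only if $d$ is
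even and $k\leq\rho(d)$. In that case $\Theta\spn\{I,J_1,\dots,J_{k-1}\}$ is
negative.
\end{proposition}

\begin{proof}
A nonzero negative subspace contains a pair $\pm H$ with both determinants
negative, so $d$ is even. Theorem \ref{thm:adams} bounds its dimension.
Conversely, let $d$ be even. The eigenvalues of $H(h)$ are
$h_0\pm i(|h|^2-h_0^2)^{1/2}$, in equal numbers. Hence
$\det\Theta H(h)=-|h|^d$.
\end{proof}

\section{The example has one second-order critical point}\label{sec:example}

In this section and the appendices we multiply all matrices on the left by
$\Theta$. This preserves the entropy and the metric, and turns
\eqref{eq:example} into the following problem on $\GL^-$:
\[
\begin{gathered}
K=\spn\{I,J_1,\dots,J_{k-1}\},\qquad X_0=\diag(1,-3,0,\dots,0),\\
E(W)=\tfrac12\dist(W,X_0+K)^2 .
\end{gathered}
\]

\begin{theorem}\label{thm:unique}
For every $\beta>0$, the free energy has exactly one second-order critical point
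$W$ in $\GL^-$. It is diagonal with signs $(+,-,+,\dots,+)$, and the interpolant
nearest to it is $X_0+zI$ for some real $z\geq1$.
\end{theorem}

\subsection{The nearest interpolant}

Let $W=U\Sigma V^T\in\GL^-$ be a second-order critical point. Let $X=X_0+H(h)$ be
the nearest interpolant, and put $G=S_N'(W)$. Since $E'(W)=W-X$ is orthogonal to
$K$, criticality gives
\begin{equation}\label{eq:critical}
G\perp K,\qquad X=W-\frac G\beta=U\diag(\xi_1,\dots,\xi_d)V^T,
\qquad\xi_i=\sigma_i-\frac{g_i}\beta .
\end{equation}
By Proposition \ref{prop:known}(ii), $\xi_1\geq\dots\geq\xi_d$, and
$\xi_i=\xi_j$ exactly when $\sigma_i=\sigma_j$, or equivalently $g_i=g_j$.

Let $P_K$ be the orthogonal projection onto $K$. For $i\neq j$ and
$Z=u_iv_j^T-u_jv_i^T$, Proposition \ref{prop:known}(iv) gives
\begin{equation}\label{eq:skewtest}
0\leq D^2F_\beta[Z,Z]=2-\|P_KZ\|^2-\frac{2B_{ij}}\beta
=\frac{2(\xi_i+\xi_j)}{\sigma_i+\sigma_j}-\|P_KZ\|^2 .
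\end{equation}
Therefore $\xi_{d-1}\geq|\xi_d|$, and the singular values of $X$ in decreasing
order are $\xi_1,\dots,\xi_{d-1},|\xi_d|$.

\subsection{Reduction to a plane}

\begin{lemma}\label{lem:plane}
We have $H(h)=h_0I+h_1J_1$.
\end{lemma}

\begin{proof}
Suppose instead that $H=H(h)=h_0I+h_1J_1+\tau J$, where $\tau>0$ and $J$ is a
combination of $J_2,\dots,J_{k-1}$ with a unit vector of coefficients. Put
$n=|h|^2$. We construct a direction in $K$ that is not orthogonal to $G$.

\emph{A symmetric model.}
The vectors $e_1,e_2,Je_1,Je_2$ are orthonormal. Their span $\cQ$ and its
orthogonal complement are invariant under $X$, and $X=H$ on $\cQ^\perp$. Put
\[
H_2=\begin{pmatrix}h_0&-h_1\\h_1&h_0\end{pmatrix},\quad
\Theta_2=\diag(1,-1),\quad\Delta=\diag(1,3),\quad\Gamma=\Theta_2H_2 .
\]
The matrix $\Gamma$ is symmetric and traceless. In the above basis of $\cQ$,
\[
X|_\cQ=\begin{pmatrix}H_2+\Theta_2\Delta&-\tau I\\\tau I&H_2^T\end{pmatrix}.
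\]
With $O_1=\diag(\Theta_2,I)$ and $O_2=\diag(I,-\Theta_2)$, we obtain the
symmetric matrix
\[
Y=O_1X|_\cQ O_2=\begin{pmatrix}\Gamma+\Delta&\tau I\\\tau I&-\Gamma\end{pmatrix}.
\]
A variation $\delta H=\delta h_0I+\delta h_1J_1+\delta\tau J$ induces variations
$\delta Y=O_1\,\delta H|_\cQ\,O_2$, $\delta\Gamma$, and
$\delta n=2(h_0\delta h_0+h_1\delta h_1+\tau\delta\tau)$. If $w=(a,b)$, with
$a,b\in\R^2$, is an eigenvector of $Y$ with eigenvalue $s$, then
\begin{equation}\label{eq:identity}
s^2\neq n,\qquad
\tau^2\,w^T\delta Y\,w=(s^2-n)\;b^T(\delta\Gamma+\delta n\,\Delta^{-1})\,b .
\end{equation}
Appendix \ref{app:identity} verifies this.

\emph{The spectrum of $Y$.}
The matrix $Y-\diag(\Delta,0)$ is traceless and has square $nI$, so its
eigenvalues are $\pm\sqrt n$, each twice. The perturbation $\diag(\Delta,0)$ is
positive semidefinite of rank two. By Weyl's inequalities and
\eqref{eq:identity}, the eigenvalues of $Y$ satisfy
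\[
s_1\geq s_2>\sqrt n>s_3\geq s_4>-\sqrt n .
\]
Ky Fan's principle gives $s_1+s_2\geq\Tr(\Gamma+\Delta)=\Tr Y$. The inequality
is strict, since the first coordinate plane is not invariant under $Y$. Hence
$s_3+s_4<0$. It follows that
\[
\xi_1=s_1,\quad\xi_2=s_2,\quad\xi_3=\dots=\xi_{d-2}=\sqrt n,\quad
\xi_{d-1}=-s_4>0,
\]
and that none of $-s_1,-s_2,-s_4$ is an eigenvalue of $Y$.

\emph{The singular vectors.}
For $3\leq i\leq d-2$ we have $v_i\in\cQ^\perp$ and $u_i=Hv_i/\sqrt n$. The
remaining $u_i$ and $v_i$ lie in $\cQ$. For these four indices, put
$w_i=O_2^Tv_i=(a_i,b_i)$.

The vectors $w_1,w_2,w_{d-1}$ are eigenvectors of $Y^2$, hence of $Y$, with
eigenvalues $s_1,s_2,s_4$. The relation $Xv_i=\xi_iu_i$ gives
\[
O_1u_1=w_1,\qquad O_1u_2=w_2,\qquad O_1u_{d-1}=-w_{d-1}.
\]
These signs are the signs of $s^2-n$. By orthogonality, $w_d$ is also an
eigenvector of $Y$, and $O_1u_d=\pm w_d$.

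\emph{The test direction.}
Choose a unit vector $p\in\R^2$ orthogonal to $b_d$. Put
\[
\delta n=1/\Tr\Delta^{-1}>0,\qquad\delta\Gamma=pp^T-\delta n\,\Delta^{-1}.
\]
The second matrix is symmetric and traceless, so it determines $\delta h_0$ and
$\delta h_1$. Since $\tau>0$, we can then solve for $\delta\tau$. By
\eqref{eq:identity} and \eqref{eq:clifford},
\[
u_i^T\delta H\,v_i=
\begin{cases}
\tau^{-2}\,|\xi_i^2-n|\,\ip p{b_i}^2,&i=1,2,d-1,\\
\delta n/(2\sqrt n),&3\leq i\leq d-2,\\
0,&i=d.
\end{cases}
\]
The four vectors $w_i$ span $\R^4$, so some $\ip p{b_i}$ is nonzero. All $g_i$
are positive. Therefore
\[
\ip G{\delta H}=\sum_ig_i\,u_i^T\delta H\,v_i>0,
\]
contradicting $G\perp K$.
\end{proof}

\subsection{Reduction to a line}

Identify $\R^d$ with $\C\oplus\C^{d/2-1}$ so that $J_1$ is multiplication by
$i$ and $e_1=(1,0)$. With $z=h_0+ih_1$, Lemma \ref{lem:plane} gives
\[
X(\zeta,\zeta')=\bigl((z-1)\zeta+2\bar\zeta,\ z\zeta'\bigr).
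\]
When $d=2$, the second component is absent throughout.

\begin{lemma}\label{lem:nonzero}
If $d\geq4$, then $z\neq0$.
\end{lemma}

\begin{proof}
If $z=0$, then $X=X_0$ and $\xi=(3,1,0,\dots,0)$. Thus
\[
G=g_2e_1e_1^T-g_1e_2e_2^T+g_3O,\qquad g_1<g_2,
\]
where $O=\sum_{i\geq3}u_iv_i^T$ is an orthogonal map of
$\mathcal N=\{e_1,e_2\}^\perp$. For $i,j\geq3$ we have $\xi_i+\xi_j=0$, so
\eqref{eq:skewtest} forces $u_iv_j^T-u_jv_i^T\perp K$. These matrices span the
space of products $O\Omega$ with $\Omega$ skew-symmetric on $\mathcal N$.
Orthogonality to $I$ and $J_1$ says that $O^T$ and $O^TJ_1$ are symmetric on
$\mathcal N$. Hence $O$ anticommutes with $J_1$ there, and $\Tr O=0$. But then
$\ip GI=g_2-g_1>0$, a contradiction.
\end{proof}

For real $a,b,c$ and unit complex numbers $\omega,\omega'$, define
\[
\mathsf M(a,b,c;\omega,\omega')(\zeta,\zeta')
=\Bigl(\frac{a-b}2\,\omega\zeta+\frac{a+b}2\,\bar\zeta,\ c\,\omega'\zeta'\Bigr).
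\]
If $\omega=e^{i\theta}$, the first component is $\diag(a,-b)$ composed on both
sides with the rotation by $\theta/2$. Hence
\[
\mathsf M(a,b,c;\omega,\omega')=\tilde U\diag(a,b,c,\dots,c)\tilde V^T,
\]
where the orthogonal matrices $\tilde U,\tilde V$ depend only on
$\omega,\omega'$, and $\det\tilde U\tilde V^T=-1$. Write $z-1=\ell\omega$ with
$\ell\geq0$, and $z=|z|\omega'$. Then
\begin{equation}\label{eq:Xframe}
X=\mathsf M(2+\ell,\,2-\ell,\,|z|;\omega,\omega').
\end{equation}

\begin{lemma}\label{lem:frames}
There are positive numbers $\sigma_\pm,\sigma_0$, with corresponding entropy
derivatives $g_\pm,g_0$, such that
\[
W=\mathsf M(\sigma_+,\sigma_-,\sigma_0;\omega,\omega'),\qquad
G=\mathsf M(g_+,g_-,g_0;\omega,\omega').
\]
\end{lemma}

\begin{proof}
Any two entries of the list $(2+\ell,2-\ell,|z|,\dots,|z|)$ have a positive sum,
by Lemma \ref{lem:nonzero} and the bound $\ell\leq|z|+1$. So its $d-1$ largest
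entries are positive and are the $d-1$ largest singular values of $X$. These are
also $\xi_1,\dots,\xi_{d-1}$. Both lists have product $-\det X$, since
$\det UV^T=-1$. They therefore agree up to order.

If $x>0$ occurs in the list, then $-x$ does not. Thus $\sum_{\xi_i=x}u_iv_i^T$
equals $X/x$ times the spectral projection of $X^TX$ for the eigenvalue $x^2$.
It is the same in the two decompositions \eqref{eq:critical} and
\eqref{eq:Xframe}. If $\xi_d\leq0$, these sums determine the remaining term
$u_dv_d^T$ up to sign, and the condition $\det UV^T=-1$ determines the sign.
Finally, $\sigma_i$ and $g_i$ are constant on each set $\{i:\xi_i=x\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By Lemma \ref{lem:frames}, orthogonality of $G$ to $I$ and $J_1$ reads
\begin{equation}\label{eq:balance}
(g_+-g_-)\,\omega+(d-2)\,g_0\,\omega'=0 .
\end{equation}
If $d=2$, then $g_+=g_-$. So $\ell=0$, $z=1$, and
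$W=\diag(\sigma_+,-\sigma_+)$.

Let $d\geq4$. Since $2+\ell\geq2-\ell$, we have $g_+\leq g_-$. Equation
\eqref{eq:balance} now forces $g_+<g_-$, $\ell>0$, and $\omega=\omega'$. Thus
$z-1$ is a positive multiple of $z$, which means that $z$ is real and either
$z>1$ or $z<0$.

Suppose that $z<0$, so that $\ell>1$. Put $z(\theta)=1-\ell e^{i\theta}$, which
equals $z$ at $\theta=0$, and
\[
W(\theta)=\mathsf M\bigl(\sigma_+,\sigma_-,\sigma_0;
-e^{i\theta},z(\theta)/|z(\theta)|\bigr).
\]
The entropy is constant on this curve. Comparing $W(\theta)$ with the
interpolant \eqref{eq:Xframe} for $z(\theta)$ gives
\[
F_\beta(W(\theta))\leq\text{const}
+\frac{d-2}2\bigl(\sigma_0-|z(\theta)|\bigr)^2,
\]
with equality at $\theta=0$. The function
$|z(\theta)|=(1+\ell^2-2\ell\cos\theta)^{1/2}$ has a nondegenerate minimum at
$0$, and $\sigma_0-|z|=g_0/\beta>0$. So $F_\beta(W(\theta))$ has a negative
second derivative at $0$, which is impossible at a second-order critical point.
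Hence $z>1$, $\omega=\omega'=1$, and
\[
W=\diag(\sigma_+,-\sigma_-,\sigma_0,\dots,\sigma_0).
\]

We have shown that all second-order critical points in $\GL^-$ lie in the convex
set of diagonal matrices with signs $(+,-,+,\dots,+)$. On this set $E$ is convex
and $-S_N$ is strictly convex, so there is at most one. There is at least one,
namely the minimizer supplied by Propositions \ref{prop:confine} and
\ref{prop:dimension}.
\end{proof}

\section{Interpretation and open problems}

\subsection{Which problems select}

The kernel of an incomplete entrywise observation contains a matrix unit, which
is singular. So for matrix completion both components contain an open set of
orbits tending to infinity, for every pattern and all data. In this respect the
negative conclusion of \cite{T} extends to every completion problem.

Generic sensing can behave differently. Let $d$ be even and take $d^2-1$
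independent standard Gaussian measurements. Almost surely the kernel is spanned
by an invertible matrix. Then all orbits in one component converge, while the
other contains an open set of escaping orbits.

In \eqref{eq:two} both components can be described. At a critical point,
$S_N'(W)$ is orthogonal to the traceless symmetric matrices, so it is a multiple
of a rotation. Its determinant has the sign of $\det W$. Thus
$\mathrm{GL}_2^-$ contains no critical point, and every orbit in it is
unbounded. A standard Gaussian initial condition of any scale leads to the
selected matrix with probability $1/2$, and to an unbounded orbit with
probability $1/2$.

\subsection{Questions}

\begin{enumerate}
\item Theorem \ref{thm:threshold} concerns almost every orbit in a component.
Beyond the threshold, how close to one can the probability of convergence from a
standard Gaussian initial condition be?
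\item Which negative kernels and data give a single attractor?
\item The entropy has complex and quaternionic analogues \cite{CNK}. There the
general linear group is connected, and the present mechanism is unavailable.
Does any form of selection survive for underdetermined problems?
\end{enumerate}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
Completeness is Proposition \ref{prop:flow}. Part (i) follows from Propositions
\ref{prop:confine} and \ref{prop:cold}, and part (ii) is Proposition
\ref{prop:escape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By Theorem \ref{thm:dichotomy}, almost every orbit in $\GL^+$ is bounded exactly
when the kernel is negative. Now apply Proposition \ref{prop:dimension}. On
$\GL^-$ the condition is $\det H>0$ for all nonzero $H$ in the kernel, and a
nonzero kernel cannot satisfy both conditions.
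\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
(i) The kernel is negative, so a minimizer exists and all orbits in $\GL^+$
converge. By Theorem \ref{thm:unique}, the minimizer is the only second-order
critical point in $\GL^+$. Lemma \ref{lem:avoid} then shows that it attracts
almost every orbit there. Its Hessian is positive definite by Appendix
\ref{app:hessian}.

(ii) Undo the reflection in Theorem \ref{thm:unique}. The matrix $W_\beta$ is
positive and diagonal, and its nearest interpolant is
$X(z)=\diag(z+1,3-z,z,\dots,z)$ for some $z\geq1$. The segment
$\{X(z):1\leq z\leq3\}$ lies in $\cC_{y_0}$ and meets $\GL^+$. By Proposition
\ref{prop:cold}, $W_\beta$ is bounded for $\beta\geq1$, and every limit point
maximizes $S_N$ on $\cC_{y_0}$ and lies on this segment.

The function $z\mapsto S_N(X(z))$ is continuous on $[1,3]$ and strictly concave
on $[1,3)$. Its derivative tends to $-\infty$ as $z\to3$, by Lemma
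\ref{lem:basic}(ii). It has therefore a unique maximizer $z_*$, and $z_*<3$.

(iii) For $(\cL,y)$ near $(\cL_0,y_0)$, the bound \eqref{eq:cone} holds with a
uniform constant. So a minimizer exists and all orbits in $\GL^+$ converge. At a
critical point in $\GL^+$, \eqref{eq:euler} bounds $|\cL W|$, and hence $\|W\|$.
The equation $S_N'=\beta E'$ then bounds $g_d$, and Lemma \ref{lem:basic}(ii)
bounds $\sigma_d$ from below. All these critical points thus lie in one compact
subset of $\GL^+$.

As $(\cL,y)\to(\cL_0,y_0)$, second-order critical points can accumulate only at
a second-order critical point of the limiting problem, that is, at $W_\beta$. On
a fixed small ball around $W_\beta$, the perturbed Hessians are positive
definite. So each nearby problem has exactly one second-order critical point in
$\GL^+$, and the proof of (i) applies.
\end{proof}

\appendix

\section{The eigenvector identity}\label{app:identity}

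We prove \eqref{eq:identity}. Put
\[
r^2=h_0^2+h_1^2=n-\tau^2,\qquad\eta=h_0\delta h_0+h_1\delta h_1,\qquad
\nu=s^2-n .
\]
Then $\Gamma^2=r^2I$ and $\Gamma\,\delta\Gamma+\delta\Gamma\,\Gamma=2\eta I$, so
$\Gamma\,\delta\Gamma\,\Gamma=2\eta\Gamma-r^2\delta\Gamma$. The eigenvalue
equations are
\[
(\Gamma+\Delta-s)a+\tau b=0,\qquad\tau a=(s+\Gamma)b .
\]
Multiplying the first by $\tau$ and substituting the second gives
\[
\tau a=(s+\Gamma)b=\nu\Delta^{-1}b .
\]
If $\nu=0$, then $a=0$, and the first equation gives $b=0$. Hence $\nu\neq0$.
Next,
\begin{align*}
\tau^2a^T\delta\Gamma\,a
&=b^T(s+\Gamma)\,\delta\Gamma\,(s+\Gamma)b\\
&=(s^2-r^2)\,b^T\delta\Gamma\,b+2\eta\,b^T(s+\Gamma)b\\
&=(\nu+\tau^2)\,b^T\delta\Gamma\,b+2\eta\nu\,b^T\Delta^{-1}b .
\end{align*}
Since $w^T\delta Yw=a^T\delta\Gamma\,a-b^T\delta\Gamma\,b+2\delta\tau\,a^Tb$, we
conclude that
\[
\tau^2w^T\delta Yw
=\nu\,b^T\delta\Gamma\,b+\nu(2\eta+2\tau\delta\tau)\,b^T\Delta^{-1}b .
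\]
This is \eqref{eq:identity}, because $\delta n=2\eta+2\tau\delta\tau$.

\section{The Hessian at the selected matrix}\label{app:hessian}

Let $W=\diag(w_i)$ be the point in Theorem \ref{thm:unique}. Write
\[
X=\diag(x_i)=\diag(z+1,z-3,z,\dots,z),\qquad\gamma_i=w_i-x_i .
\]
Then $\gamma_1=g_+/\beta$, $\gamma_2=-g_-/\beta$, and
$\gamma_i=\gamma_0:=g_0/\beta$ for $i\geq3$. We have
\[
D^2F_\beta[Z,Z]=\min_{H\in K}Q(Z,H),\qquad
Q(Z,H)=\|Z-H\|^2-\frac1\beta D^2S_N[Z,Z].
\]
It suffices to show that $Q$ is positive definite. Write $H=h_0I+\Omega$ with
$\Omega$ skew-symmetric. By Proposition \ref{prop:known}(iv), $Q$ is the sum of
three forms in separate variables:
\begin{enumerate}
\item the diagonal part of $Z$, together with $h_0$;
\item the symmetric off-diagonal part of $Z$;
\item the skew-symmetric part of $Z$, together with $\Omega$.
\end{enumerate}

The first form is positive definite by strict concavity of $\Sn$. On each line
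spanned by $e_ie_j^T\pm e_je_i^T$, the ratio $Q(Z,0)/\|Z\|^2$ is one of
\[
1-\frac{A_{ij}}\beta>1,\qquad
1-\frac{B_{ij}}\beta=\frac{\xi_i+\xi_j}{\sigma_i+\sigma_j}>0 .
\]
Here $\sigma_i$ and $\xi_i$ are listed in coordinate order, and the last
inequality comes from the proof of Lemma \ref{lem:frames}. So the second form is
positive definite.

Let $c_{ij}>0$ denote this ratio on the skew-symmetric line. It equals
$(x_i+x_j)/(w_i+w_j)$ whenever $x_i+x_j\neq0$. The third form is
\[
\sum_{i\neq j}\bigl(c_{ij}Z_{ij}^2-2Z_{ij}\Omega_{ij}+\Omega_{ij}^2\bigr),
\]
and its minimum over $Z$ is
$q(\Omega)=\sum_{i\neq j}(1-c_{ij}^{-1})\Omega_{ij}^2$. It remains to show that
$q$ is positive definite. If $d=2$, then $c_{12}=1-A_{12}/\beta>1$, and we are
done.

Let $d\geq4$. Equation \eqref{eq:balance} gives
$-\gamma_2=\gamma_1+(d-2)\gamma_0$. In particular $g_->g_0$, so $3-z<z$. All
sums $x_i+x_j$ with $i\neq j$ are therefore positive, and
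\[
q(\Omega)=-\sum_{i\neq j}\frac{\gamma_i+\gamma_j}{x_i+x_j}\,\Omega_{ij}^2 .
\]
Put $\tau^2=h_2^2+\dots+h_{k-1}^2$. Every row of $\Omega$ has squared norm
$h_1^2+\tau^2$, and $\Omega_{12}^2=h_1^2$. Hence
\[
\sum_{j\geq3}\Omega_{1j}^2=\sum_{j\geq3}\Omega_{2j}^2=\tau^2,\qquad
\sum_{i,j\geq3}\Omega_{ij}^2=(d-2)h_1^2+(d-4)\tau^2 .
\]
Substituting these values and eliminating $\gamma_2$, we find
\begin{align*}
q(\Omega)={}&(d-2)\gamma_0\Bigl(\frac1{z-1}-\frac1z\Bigr)h_1^2\\
&+2(\gamma_1+\gamma_0)\Bigl(\frac1{2z-3}-\frac1{2z+1}\Bigr)\tau^2
+2(d-4)\gamma_0\Bigl(\frac1{2z-3}-\frac1{2z}\Bigr)\tau^2 .
\end{align*}
Since $z>3/2$, this is positive unless $h_1=\tau=0$.

\end{document}
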